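# The price of independence in fair caching networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Caching network; Fairness; Correlation gap; Shared randomness

## Abstract

We consider caching networks in which a random content placement is redrawn in every time slot, and each request derives an α-fair utility from its expected caching gain rate. Existing randomized strategies for this model let the caches draw independently. We ask what this restriction costs in the worst case over networks, measuring welfare by the power mean associated with α-fairness. Independence is free when $\alpha=0$, and the correlation gap guarantees a fraction $1-1/e$ of the best correlated welfare for every α. We determine the exact fraction for all $0<\alpha\le1$. It jumps from 1 to $e/(e+1)\approx0.731$ as α leaves zero, and falls to about $0.677$ at proportional fairness. We then give the caches a common signal with $k$ values. For every $0<\alpha<\infty$ and every finite $k\ge\max\{2,\alpha\}$, the fraction is exactly $e/(e+1)$. Thus, for $0<\alpha\le2$, one shared bit per slot improves the guarantee and no bounded number of further bits does. The fraction tends to $1-1/e$ as $\alpha/k\to\infty$.

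## 1. Introduction

Networks of caches lower the cost of content delivery by serving requests before they reach a server. Liu, Li, Ma, Ioannidis and Yeh [1] study how to share this saving fairly. In their stationary randomized setting, a placement $X$ is drawn from a distribution μ in each time slot, and request $r$ obtains

$$U\big(\mathbb E_\mu[f_r(X)]\big),$$

where $f_r$ is its caching gain rate and $U$ is an α-fair utility. To avoid synchronization, they require μ to be a product distribution over the caches [1, Eq. (17)].

We ask how much welfare this requirement gives up, and how much synchronization is needed to recover it. The question arises only in the presence of fairness. When $\alpha=0$ the objective is linear in μ, so some deterministic placement is optimal, and a deterministic placement is a product distribution. When $\alpha>0$, caches should rotate their contents so that every request gets a turn. They should also avoid duplicates along a path, and independent caches cannot always do both.

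The known guarantee comes from keeping the marginals of the best correlated strategy and sampling independently. This retains a fraction $1-1/e$ of every request's gain [4,5]. We show that changing the marginals does better, and we find the best possible constants. Let $\gamma_k(\alpha)$ be the worst-case fraction of the optimal welfare that remains when the caches share a signal with $k$ values. Our contributions are the following:

- For independent caches and $0<\alpha\le1$, we give an exact formula for $\gamma_1(\alpha)$ (Theorem 1). It has $\gamma_1(0^+)=e/(e+1)$ and $\gamma_1(1)\approx0.677$, whereas $\gamma_1(0)=1$.
- For $0<\alpha<\infty$ and every integer $k\ge\max\{2,\alpha\}$, we prove that $\gamma_k(\alpha)=e/(e+1)$ (Theorem 2).
- We prove that $\gamma_k(\alpha)\to1-1/e$ as $\alpha/k\to\infty$ (Theorem 3). The number of signal values in Theorem 2 must therefore grow linearly in α.
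- We extend the positive results to user fairness, content fairness, and all non-negative, non-decreasing submodular gains (Theorem 4).

These results measure what a class of strategies can achieve. Our rounding procedures are efficient given the marginals of a correlated strategy and samples from it. They do not improve the polynomial-time approximation ratio of [1], because they do not find that strategy.

Section 2 reviews related work, and Section 3 presents the model and a line network that turns out to be extremal. Sections 4 and 5 treat independent strategies and strategies with a shared signal. Section 6 gives extensions and Section 7 concludes. Proofs are in the appendices.

## 2. Related work

**Caching Gain and Fairness.** Shanmugam et al. [2] and Ioannidis and Yeh [3] maximize the total caching gain within a factor $1-1/e$ through a concave relaxation. Liu et al. [1] carry this relaxation over to α-fair utilities. Their factor $(1-1/e)^{1-\alpha}$ for total utility is a factor $1-1/e$ in our welfare scale. Their relaxation also dominates every correlated strategy, so their analysis implies $\gamma_1(\alpha)\ge1-1/e$.

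**Correlation Gap.** Calinescu et al. [4] and Agrawal et al. [5] show that independence at fixed marginals preserves $1-1/e$ of the expectation of a non-negative monotone submodular function. Better constants are known for restricted classes of functions [6,7]. Ramachandra [8] shows that weakening independence to pairwise independence does not improve the worst case. In our setting the marginals are free, and one choice must serve many functions at once. Appendix E adapts the Poisson argument of [4].

**Independent versus Correlated Lotteries.** The closest work is by Becker et al. [9], who compare independent and correlated seeding in max–min fair influence maximization. They obtain the fraction $1-1/e$ from the correlation gap and give an instance with fraction $4/5$. Ashlagi et al. [10] study the analogous ratio between equilibria of games. We know of no earlier guarantee above $1-1/e$ for our question at any $\alpha>0$.

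**Sparse Strategies.** Replacing a lottery by a few samples is a classical idea [11]. It gives additive error with a number of samples logarithmic in the number of objectives. Theorem 2 combines samples with one product distribution, and its multiplicative guarantee does not depend on the number of requests.

## 3. Model

### 3.1. Caching network

We use the model of [1]. A graph has node set $V$ and edge costs $w_{uv}\ge0$. Node $v$ can cache $c_v$ items from a catalog $\mathcal C$. The set of placements is

$$\mathcal D_1=\Big\{X\in\{0,1\}^{V\times\mathcal C}:\ \sum_i x_{vi}\le c_v\text{ for all }v\Big\},$$

and $\mathcal D_2$ is its convex hull. A request $r=(i,p)$ in the finite set $\mathcal R$ has rate $\lambda_r$ and follows a simple path $p$ to a designated server of item $i$. Its caching gain rate is

$$f_r(X)=\lambda_r\sum_{l=1}^{|p|-1}w_{p_{l+1}p_l}\,h_{i,\{p_1,\dots,p_l\}}(X),\qquad h_{i,S}(X)=1-\prod_{v\in S}(1-x_{vi}).\tag{1}$$

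We use the same formulas on $\mathcal D_2$.

A *strategy* is a distribution μ on $\mathcal D_1$. It is *independent* if the rows of $X$ are independent. An independent strategy with mean $Y$ gives request $r$ the expected gain rate $f_r(Y)$, and every $Y\in\mathcal D_2$ is the mean of such a strategy [3,12].

A *$k$-mode strategy* is a mixture of $k$ independent strategies. In each slot, all caches observe a common signal, equal to $j$ with probability $\pi_j$, and then draw independently with marginals $Y^j\in\mathcal D_2$. Request $r$ has expected gain rate $\sum_j\pi_jf_r(Y^j)$. The strategies of [1] have one mode.

### 3.2. Welfare and the price of independence

For $0\le\alpha<\infty$, put $\beta=1-\alpha$ and

$$u(x)=u_\alpha(x)=\int_1^x t^{-\alpha}\,dt=\begin{cases}(x^\beta-1)/\beta,&\alpha\ne1,\\ \log x,&\alpha=1.\end{cases}$$

Up to an additive constant, this is the utility of [1] with smoothing parameter $\epsilon=0$. It satisfies

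$$u(xy)=u(x)+x^\beta u(y).\tag{2}$$

The *welfare* of a strategy is the power mean

$$W_\alpha(\mu)=u^{-1}\Big(\frac1{|\mathcal R|}\sum_{r\in\mathcal R}u(\mathbb E_\mu f_r)\Big),\qquad W_\infty(\mu)=\min_r\mathbb E_\mu f_r.$$

For finite α it ranks strategies exactly as total utility does, and it is non-increasing in α. We study

$$\gamma_k(\alpha)=\inf_{\text{networks}}\ \frac{\max\{W_\alpha(\mu):\mu\text{ has }k\text{ modes}\}}{\max\{W_\alpha(\mu):\mu\text{ arbitrary}\}},\tag{3}$$

where the infimum is over networks with a positive denominator. For $\alpha<1$, a welfare ratio γ is a ratio $\gamma^{1-\alpha}$ of total utilities in the scale of [1].

### 3.3. A line network

For integers $n,c$ and a weight $\omega>0$, define $\mathcal N(n,c,\omega)$ as follows. There are $cn$ items, and $n$ caches of size $c$ joined in a line by edges of cost 0. There are $N=\lfloor n/\omega\rfloor$ servers. Each holds all items and is joined to every cache by an edge of cost 1. There are two kinds of requests:

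- For each cache $v$ and item $i$, a *local* request of rate $n$ goes from $v$ directly to the first server. Its gain rate is $nx_{vi}$.
- For each item $i$ and each server, a *through* request of rate 1 traverses the whole line and ends at that server. Its gain rate is $1-\prod_{v=1}^n(1-x_{vi})$.

The ratio of the numbers of local and through requests is $\omega_n=n/N$. It satisfies $\omega_n\ge\omega$ and $\omega_n\to\omega$.

Split the catalog into $n$ blocks of size $c$, and assign them to the caches by a uniformly random cyclic shift. Every request then has expected gain rate 1. This strategy has $n$ modes and welfare 1 for every α.

Independent caches face a trade-off. Suppose each keeps its own block with probability $1-t$, and otherwise draws a uniformly random block. All but a fraction $1/n$ of the local requests get $t$. As $n\to\infty$, the through requests get

$$g(t)=1-te^{-t}.$$

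The remaining local requests get at most $n$. Their contribution to the average utility vanishes when $\alpha>0$, but not when $\alpha=0$. This causes the jump at $\alpha=0$, which appears only in the limit of large networks.

## 4. Independent strategies

Fix $0<\alpha\le1$ and define

$$\omega=\max_{0<t<1}\frac{u(g(t))-u(g(1))}{-u(t)},\qquad \rho(\alpha)=u^{-1}\!\left(\frac{u(1-1/e)}{1+\omega}\right).\tag{4}$$

Let $d$ attain the maximum, and let $q=u(\rho)/u(d)$. Appendix B shows that $d$ exists and that $0<q<1$.

**Blended Rounding.** Given a strategy μ with mean $\bar Y$:

1. Draw one placement $X$ from μ.
2. Independently, set $t=d$ with probability $q$, and $t=1$ otherwise.
3. Output the independent strategy with marginals $Y=(1-t)X+t\bar Y$.

These draws are made once, offline. The caches share no randomness afterwards.

**Theorem 1.** *For $0<\alpha\le1$, we have $\gamma_1(\alpha)=\rho(\alpha)$. More precisely:*

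1. *For every network, strategy μ and request $r$, blended rounding satisfies $\mathbb E\,u(f_r(Y))\ge u(\rho\,\mathbb E_\mu f_r)$.*
2. *On $\mathcal N(n,1,\omega)$, every independent strategy has welfare at most $\rho+o(1)$ as $n\to\infty$.*
3. *The function ρ is non-increasing, lies strictly between $1-1/e$ and $e/(e+1)$, and tends to $e/(e+1)$ as $\alpha\downarrow0$.*

**Proof.** The proof is in Appendix B. ■

Summing part 1 over the requests shows that some outcome of the rounding has welfare at least $\rho W_\alpha(\mu)$. There are at most $|\mathrm{supp}\,\mu|+1$ outcomes to compare. Table 1 gives numerical values, which the proofs do not use.

**Table 1.** Rounded values of (4). The correlation gap gives 0.632 throughout.

| α | $0^+$ | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|
| $\gamma_1(\alpha)$ | 0.731 | 0.712 | 0.695 | 0.684 | 0.677 |

For $\alpha>1$, part 2 and the inequality $W_\alpha\le W_1$ give $\gamma_1(\alpha)\le\rho(1)<e/(e+1)$.

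## 5. Strategies with a shared signal

### 5.1. A bounded number of modes

Let $\tau=e/(e+1)$ and $k\ge2$.

**Time-Shared Rounding.** Given μ with mean $\bar Y$, draw $X_1,\dots,X_{k-1}$ independently from μ, once and offline. Output the $k$-mode strategy $\mu'$ that uses the marginals $\bar Y$ with probability τ, and each fixed placement $X_l$ with probability $(1-\tau)/(k-1)$.

**Theorem 2.** *For $0<\alpha<\infty$ and every integer $k\ge\max\{2,\alpha\}$, we have $\gamma_k(\alpha)=e/(e+1)$. More precisely:*

1. *For such α and $k$, and every network, strategy μ and request $r$, time-shared rounding satisfies $\mathbb E\,u(\mathbb E_{\mu'}f_r)\ge u(\tau\,\mathbb E_\mu f_r)$.*
2. *For every fixed $0<\alpha<\infty$ and every cache size $c$, any strategy on $\mathcal N(n,c,1/e)$ with $o(n)$ modes has welfare at most $\tau+o(1)$.*

**Proof.** The proof is in Appendix C. ■

On this line network, for $0<\alpha\le2$, two modes are asymptotically as good as any $o(n)$ modes, although $n$ modes reach welfare 1. Large caches do not remove the loss.

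### 5.2. Approaching max–min fairness

**Theorem 3.** *For all integers $k\ge1$ and $m\ge2$, and all $1<\alpha\le\infty$,*

$$1-\frac1e\ \le\ \gamma_k(\alpha)\ \le\ 4^{km^2/(\alpha-1)}\,\frac{1-1/e+m^{-1/2}}{1-1/m}.$$

*In particular, $\gamma_k(\infty)=1-1/e$ for every $k$, and $\gamma_k(\alpha)\to1-1/e$ as $\alpha/k\to\infty$.*

**Proof.** The proof is in Appendix D. ■

By Theorems 2 and 3, the least number of modes that guarantees $e/(e+1)$ is $\Theta(\alpha)$ as $\alpha\to\infty$.

## 6. Extensions

**Content Fairness, User Fairness and Unequal Sizes.** In each variant of [1, Section 6], the argument of every utility is a non-negative combination of the functions $h_{i,S}$. Our analysis of the two roundings uses nothing more, so their guarantees hold in all these variants.

**Submodular Gains.** The guarantees do not depend on paths at all.

**Theorem 4.** *Let μ be a distribution on the subsets of a finite set. Let each $f_r$ be non-negative, non-decreasing and submodular, and let $f_r(Y)$ denote its multilinear extension. Interpret a mode with marginals $Y$ as including each element independently. Then part 1 of Theorem 1 and part 1 of Theorem 2 hold, for the same ranges of α and $k$.*

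**Proof.** The proof is in Appendix E. ■

## 7. Conclusion

Fairness gives coordination among caches a value that it lacks under the total caching gain. We have determined that value in the worst case for independent caches when $0<\alpha\le1$, for $k\ge\max\{2,\alpha\}$ modes when $0<\alpha<\infty$, and for any number of modes under max–min fairness.

The remaining range is $1\le k<\alpha<\infty$, where we have only bounds. It is also open how the loss depends on path length, since the paths in our extremal networks are long.

## Appendix A. Three lemmas

**Lemma 1.** *Let μ have mean $\bar Y$, and let $f=f_r$. There are finitely many numbers $a_j>0$ and $\{0,1\}$-valued functions $I_j$, with $z_j=\mathbb E_\mu I_j>0$, such that for all $X\in\mathrm{supp}\,\mu$ and $0<t\le1$,*

$$f(X)=\sum_ja_jI_j(X),\qquad f\big((1-t)X+t\bar Y\big)\ge\sum_ja_j\big(1-t^{I_j(X)}e^{-tz_j}\big).\tag{A.1}$$

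**Proof.** Take as $I_j$ the functions $h_{i,S}$ in (1), omitting terms of mean zero. The union bound gives $\sum_{v\in S}\bar y_{vi}\ge z_j$. Let $Y=(1-t)X+t\bar Y$. Every $v$ satisfies $1-y_{vi}\le e^{-t\bar y_{vi}}$. If $x_{vi}=1$, then moreover $1-y_{vi}=t(1-\bar y_{vi})\le te^{-t\bar y_{vi}}$. Multiplying over $v\in S$ proves the claim. □

The rounding guarantees are trivial when $\mathbb E_\mu f=0$, so we assume that these sums are non-empty.

**Lemma 2.** *Suppose $Z\ge\sum_ja_jz_jR_j$, where the positive random variables $R_j$ satisfy $\mathbb E\,u(R_j)\ge u(\gamma)$. Then $\mathbb E\,u(Z)\ge u(\gamma M)$, where $M=\sum_ja_jz_j$.*

**Proof.** By concavity, $\mathbb E\,u(Z/M)\ge u(\gamma)$. By (2), $\mathbb E\,u(Z)\ge u(M)+M^\beta u(\gamma)=u(\gamma M)$. □

Now consider a $k$-mode strategy on $\mathcal N(n,c,\omega)$, with mean $\bar Y$. Let $A$ and $B$ be the average utilities of the local and through requests. We write avg for a uniform average over items, over the $n$ line caches, or over both. The capacities give $\operatorname{avg}_{v,i}n\bar y_{vi}\le1$. Hence $A\le0$ by concavity, and

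$$u(W_\alpha)=\frac{\omega_nA+B}{1+\omega_n}\le\frac{\omega A+B}{1+\omega_n}.\tag{A.2}$$

Fix $0<\delta<1/2$. Call an entry $y^j_{vi}$ *heavy* if it exceeds δ, and *light* otherwise. Let $\ell^j_{vi}$ equal $y^j_{vi}$ for light entries and 0 for heavy ones. Put $\ell_{vi}=\sum_j\pi_j\ell^j_{vi}$.

**Lemma 3.** *For fixed $0<\alpha<\infty$ and δ, uniformly over strategies,*

$$A\le\operatorname{avg}_{v,i}u(n\ell_{vi}+\delta)+o(1)\qquad\text{as }k/n\to0.$$

**Proof.** The pairs $(v,i)$ that are heavy in some mode form a fraction $\eta\le k/(\delta n)$ of all pairs. On the other pairs, $\bar y_{vi}=\ell_{vi}$. If $\eta>0$, the mean of $n\bar y_{vi}$ over the heavy pairs is at most $1/\eta$. By concavity, the error term is at most $\eta\,(u(1/\eta)-u(\delta))$. This tends to 0 with η because $\alpha>0$. □

## Appendix B. Proof of Theorem 1

Throughout this appendix, $0<\alpha\le1$, so $0\le\beta<1$.

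### B.1. The parameters

The ratio in (4) is positive and continuous on $(0,1)$. It tends to 0 as $t\to1$, because $g'(1)=0$. If $\beta=0$, it also tends to 0 as $t\to0$. If $\beta>0$, it equals $(1-g(1)^\beta)(1+t^\beta+o(t^\beta))$ near 0, and so exceeds its limit there. Hence a maximizer $d\in(0,1)$ exists. Since $\omega>0$, we have $1-1/e<\rho<1$.

Put

$$L=-u(d)=\int_d^1t^{-\alpha}dt,\qquad\Lambda(t)=e^{-t}g(t)^{-\alpha}.$$

Then $(u\circ g)'=-(1-t)\Lambda$. The function $\omega u(t)+u(g(t))$ attains its maximum value $u(g(1))$ at $t=d$. Therefore

$$\omega L=\int_d^1(1-t)\Lambda(t)\,dt,\qquad\omega d^{-\alpha}=(1-d)\Lambda(d).\tag{B.1}$$

We have $-\Lambda'/\Lambda=1-\alpha(1-t)e^{-t}/g(t)$ and $e^{-t}\le g(t)$, so

$$1-\alpha(1-t)\le-\Lambda'(t)/\Lambda(t)\le1.\tag{B.2}$$

Thus Λ decreases from $\Lambda(0)=1$, while $\Lambda(t)/(1-t)$ increases.

**Lemma 4.** *We have (a) $d<1/3$, (b) $L<2$, and (c) $\omega<\Lambda(d)-\Lambda(1)$.*

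**Proof.** By (B.1), $d^\alpha L=\int_d^1\frac{(1-t)\Lambda(t)}{(1-d)\Lambda(d)}dt$. Since $\frac{1-t}{1-d}\le\frac{\Lambda(t)}{\Lambda(d)}\le1$ on $[d,1]$,

$$(1-d)/3\le d^\alpha L\le(1-d)/2.\tag{B.3}$$

(a) We have $d^\alpha L=\int_d^1(d/t)^\alpha dt\ge d\log(1/d)$. Hence $d\log(1/d)/(1-d)\le1/2$. The left side increases in $d$ and equals $\frac12\log3>\frac12$ at $d=1/3$.

(b) Suppose $L\ge2$. Inverting $u$ gives

$$\log(1/d)=L\sum_{j\ge0}\frac{(\beta L)^j}{j+1}\ge L\sum_{j\ge0}\beta^j=L/\alpha.$$

So $d\le d^\alpha\le e^{-L}$. Then (B.3) gives $(1-e^{-2})/3\le Le^{-L}\le2e^{-2}$, which contradicts $e^2>7$.

(c) Put $\Delta=1-d$ and $K=\alpha+1/L$. By convexity, $L\ge\Delta(1-\Delta/2)^{-\alpha}$. Hence $\Delta/L\le1-\alpha\Delta/2$, and so $K\Delta<3/2$. By (B.1) and (B.2),

$$\Lambda(d)-\Lambda(1)-\omega\ge\int_d^1\frac{\Lambda(t)}{1-t}\cdot(1-t)\big(1-K(1-t)\big)\,dt.$$

The first factor is positive and increasing. The second changes sign at most once, from negative to positive, and its integral is $\Delta^2(1/2-K\Delta/3)>0$. The right side is therefore positive. □

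Since $d<1/3<\rho<1$, we have $0<q<1$. The random variable $t$ in blended rounding satisfies

$$\mathbb E\,u(t)=u(\rho),\qquad\mathbb E\,u(g(t))=u(g(1))-\omega\,\mathbb E\,u(t)=u(\rho).\tag{B.4}$$

### B.2. Proof of part 1

For $0<z\le1$, define

$$\psi_t(z)=z\,u\!\Big(\frac{1-te^{-tz}}z\Big)+(1-z)\,u\!\Big(\frac{1-e^{-tz}}z\Big).$$

By Lemmas 1 and 2, it suffices to prove $\mathbb E\,\psi_t(z)\ge u(\rho)$ for every $z$. This follows from (B.4) and the next lemma.

**Lemma 5.** *Let $s=s(z)=z+\frac38z(1-z)\in[0,1]$. For $t\in\{d,1\}$,*

$$\psi_t(z)\ge(1-s)\,u(t)+s\,u(g(t)).$$

**Proof.** Write $\kappa(z)=(1-e^{-z})/z=\int_0^1e^{-yz}dy$.

*Case $t=1$.* The function $\zeta=\kappa-1+s/e$ vanishes at 0 and 1. Its derivative is concave because $\kappa'''<0$, and $\zeta'(0)=\frac{11}{8e}-\frac12>0$. So ζ first increases and then decreases, and $\zeta\ge0$ on $[0,1]$. By concavity of $u$,

$$\psi_1(z)=u(\kappa(z))\ge u(1-s/e)\ge s\,u(g(1)).$$

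*Case $t=d$.* Write $g=g(d)$ and $\eta=(1-d)(1-z)/z$. Concavity of $1-de^{-dz}$ in $z$ gives $(1-de^{-dz})/z\ge g+\eta$. Since $g+\eta\le1/z$,

$$u(g+\eta)-u(g)\ge\eta z^\alpha\ge(1-d)(1-z).$$

Next, Jensen's inequality gives $\kappa(dz)\ge e^{-dz/2}$. Using (2) and $u\ge\log$, we get $u(d\,\kappa(dz))\ge u(d)-dz/2$. Together,

$$\psi_d(z)\ge z\,u(g)+(1-z)\,u(d)+\big(1-\tfrac32d\big)z(1-z).$$

As $u(g)-u(d)\le L$, it remains to show that $1-\frac32d\ge\frac38L$. For $d\le1/6$, this follows from $L<2$. For $1/6\le d<1/3$, use $L\le\log(1/d)$. The function $1-\frac32d+\frac38\log d$ is concave and is positive at both $1/6$ and $1/3$. □

### B.3. A two-variable inequality

The upper bound must cover strategies that treat different items and caches differently. We handle them with a single inequality. Define

$$\omega_1=\frac{\Lambda(d)-\Lambda(1)-\omega}{d^{-\alpha}-1},\qquad\omega_2=\frac{\Lambda(1)-d\Lambda(d)}{d^{-\alpha}-1},\qquad\nu=\omega_2+\Lambda(1).$$

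Lemma 4(c) gives $\omega_1>0$. Also $\omega_2>0$, because $t\Lambda(t)$ is an increasing function of $te^{-t}$. By (B.1), $\omega_1+\omega_2=\omega$. Hence $0<\nu<\Lambda(d)<1$.

**Lemma 6.** *For $0<b\le1$ and $x>0$,*

$$\Phi(b,x):=\omega_1u(b)+\omega_2u(x)+u(1-be^{-x})+\nu(b-x)\le u(1-1/e).$$

**Proof.** *Step 1: reduction to one variable.* We have $\partial_x^2\Phi<0$, and $\partial_x\Phi$ decreases from $+\infty$ to $-\nu$. So $\Phi(b,\cdot)$ has a unique maximizer, which is smooth in $b$. Put $\phi(b)=\max_x\Phi(b,x)$. Then $\phi'(b)$ equals $\partial_b\Phi$ at the maximizer. On the diagonal,

$$\partial_b\Phi(t,t)=\omega_1t^{-\alpha}+\nu-\Lambda(t),\qquad\partial_x\Phi(t,t)=\omega_2t^{-\alpha}-\nu+t\Lambda(t).$$

By the choice of constants and (B.1), both derivatives vanish at $t=d$. At $t=1$ they equal ω and 0. Therefore

$$\phi(d)=\phi(1)=u(1-1/e),\qquad\phi'(d)=0,\qquad\phi'(1)>0.\tag{B.5}$$

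Moreover, $\phi'(b)\ge\omega_1b^{-\alpha}-(1-b)^{-\alpha}>0$ for small $b$.

*Step 2: $\phi'$ has at most two zeros.* At a zero $b$ with maximizer $x$, put $m=be^{-x}$. Both partial derivatives of Φ vanish, so the following three quantities have a common value ξ:

$$\xi=m(1-m)^{-\alpha}=\omega_1b^\beta+\nu b=\nu-\omega_2x^{-\alpha}.$$

These three equations define $m\in(0,1)$, $b>0$ and $x>0$ as smooth increasing functions of ξ. Their common domain is $(0,\nu)$ if $\beta>0$, and $(\omega_1,\nu)$ if $\beta=0$. Distinct zeros of $\phi'$ give distinct zeros of

$$\Gamma=\Gamma_1+\Gamma_2-x,\qquad\Gamma_1=\log(b/\xi),\quad\Gamma_2=\log(\xi/m).$$

We examine the three terms, with primes denoting derivatives in ξ.

- The function $\Gamma_1=-\log(\nu+\omega_1b^{-\alpha})$ is increasing. Since $\log\xi$ is convex and increasing in $\log b$, the function $\Gamma_1$ is concave in $\log\xi$. It is therefore concave in ξ, and $\Gamma_1'$ is positive and non-increasing.
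- Put $\sigma=\Gamma_2=-\alpha\log(1-m)>0$ and $\theta=\beta/\alpha$. Then $\xi=e^\sigma-e^{-\theta\sigma}$. Hence $\Gamma_2'=(e^\sigma+\theta e^{-\theta\sigma})^{-1}>0$, and
$$(\log\Gamma_2')'=\frac{\theta^2e^{-\theta\sigma}-e^\sigma}{(e^\sigma+\theta e^{-\theta\sigma})^2}\le\theta.$$
- Since $x=(\omega_2/(\nu-\xi))^{1/\alpha}$ and $\nu<1$, we have $(\log x')'=(1+1/\alpha)/(\nu-\xi)>\theta\ge0$.

It follows that $(\Gamma_1'+\Gamma_2')/x'$ is strictly decreasing. So $\Gamma'$ has at most one zero, and Γ has at most two.

*Step 3: conclusion.* By (B.5) and Rolle's theorem, the zeros of $\phi'$ are $d$ and one point $b^*\in(d,1)$. Thus φ increases on $(0,d)$ and on $(b^*,1)$. Since $\phi(b^*)<\phi(1)=\phi(d)$, it decreases on $(d,b^*)$. Its maximum is therefore $u(1-1/e)$. □

### B.4. Proof of part 2

Take an independent strategy $Y$ on $\mathcal N(n,1,\omega)$. With the notation of Lemma 3, put

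$$\hat y_{vi}=(1-\delta)(y_{vi}-\ell_{vi}),\qquad b_i=\prod_v(1-\hat y_{vi}),\qquad x_i=\delta+\sum_v\ell_{vi}.$$

Then $0<b_i\le1$ and $x_i>0$. Let $\varepsilon=u(1/(1-\delta))$. By (2), $u(y/(1-\delta))\le u(y)+\varepsilon$ for $0<y\le1$. We derive four bounds.

*Local requests, grouped by item.* Lemma 3 and Jensen's inequality over $v$ give

$$A\le\operatorname{avg}_iu(x_i)+o(1).\tag{B.6}$$

*Local requests, grouped by cache.* The capacity of cache $v$ gives

$$\delta+\sum_i\ell_{vi}\le\frac{1-\sum_i\hat y_{vi}}{1-\delta}.$$

The function $y\mapsto u(1-y)$ is concave and vanishes at 0, so $u(1-\sum_i\hat y_{vi})\le\sum_iu(1-\hat y_{vi})$. Also, (2) and $\beta\ge0$ give $u(y)+u(y')\le u(yy')$ for $y,y'\in(0,1]$. Hence $\sum_vu(1-\hat y_{vi})\le u(b_i)$. Lemma 3 and Jensen's inequality over $i$ now give

$$A\le\operatorname{avg}_iu(b_i)+\varepsilon+o(1).\tag{B.7}$$

*Through requests.* Let $h_i(Y)=1-\prod_v(1-y_{vi})$. The function $t\mapsto h_i(tY)$ is concave on $[0,1]$ and vanishes at 0. A light entry $y$ satisfies $1-(1-\delta)y\ge1-y+y^2\ge e^{-y}$. Therefore

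$$(1-\delta)h_i(Y)\le h_i((1-\delta)Y)\le1-b_ie^{-x_i},$$

and so

$$B\le\operatorname{avg}_iu(1-b_ie^{-x_i})+\varepsilon.\tag{B.8}$$

*Total capacity.* Since $b_i\ge1-\sum_v\hat y_{vi}$ and $\operatorname{avg}_i\sum_vy_{vi}\le1$,

$$0\le\operatorname{avg}_i(b_i-x_i)+\delta.\tag{B.9}$$

Add (B.6)–(B.9) with weights $\omega_2$, $\omega_1$, 1 and ν. Lemma 6 yields

$$\omega A+B\le u(1-1/e)+(1+\omega_1)\varepsilon+\nu\delta+o(1).$$

Let $n\to\infty$ and then $\delta\to0$. By (A.2) and (4), the welfare is at most $\rho+o(1)$. Since the cyclic strategy has welfare 1, parts 1 and 2 give $\gamma_1(\alpha)=\rho(\alpha)$.

### B.5. Proof of part 3

If $\alpha'\ge\alpha$, then $W_{\alpha'}\le W_\alpha$, and the cyclic strategy has welfare 1 for both. The networks of part 2 thus give $\gamma_1(\alpha')\le\rho(\alpha)$, which proves monotonicity.

Section B.1 showed that $\rho>1-1/e$. By (B.4) and strict concavity, $\rho<\mathbb E\,t$ and

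$$\rho\le\mathbb E\,g(t)\le1-\mathbb E\,t/e<1-\rho/e.$$

So $\rho<e/(e+1)$. For $\beta>0$, letting $t\to0$ in (4) gives $\omega\ge1-g(1)^\beta$. Hence

$$\rho^\beta=\frac{g(1)^\beta+\omega}{1+\omega}\ge\frac1{2-g(1)^\beta},$$

and the right side tends to $e/(e+1)$ as $\beta\to1$. □

## Appendix C. Proof of Theorem 2

**Part 1.** Let $\kappa=\kappa(z)=(1-e^{-z})/z$. For a Bernoulli variable $I$ with mean $z\in(0,1]$, put $R=\kappa+I/(ez)$. We first show that $\mathbb E[1/R]\le1$. A direct calculation gives

$$\mathbb E[1/R]=\frac1\kappa\Big(1-\frac z{1+ez\kappa}\Big).$$

The claim is therefore equivalent to

$$\chi(z)\,(1+e-e^{1-z})\le1,\qquad\text{where }\chi(z)=\frac{1-\kappa}z=\int_0^1(1-y)e^{-yz}dy.\tag{C.1}$$

Equality holds at $z=1$. The quantity $-\chi'/\chi$ is the mean of $y$ under the density proportional to $(1-y)e^{-yz}$, so it is at most $1/3$. The logarithmic derivative of $1+e-e^{1-z}$ is at least $1/e>1/3$ on $[0,1]$. The left side of (C.1) is thus increasing, which proves the claim.

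Let $\bar R$ be the average of $k-1$ independent copies of $R$. By the AM–GM inequality,

$$\mathbb E\,\bar R^{-(k-1)}\le(\mathbb E[1/R])^{k-1}\le1.$$

This says that $\mathbb E\,u_k(\bar R)\ge0$. Since $\alpha\le k$, we have $u_\alpha\ge u_k$ pointwise. By (2), $\mathbb E\,u(\tau\bar R)\ge u(\tau)$.

Finally, Lemma 1 with $t=1$ and the identity $1-\tau=\tau/e$ give

$$\mathbb E_{\mu'}f\ge\sum_ja_jz_j\cdot\tau\Big(\kappa(z_j)+\frac1{k-1}\sum_{l=1}^{k-1}\frac{I_j(X_l)}{ez_j}\Big).$$

The $j$th bracket has the law of $\bar R$ with $z=z_j$. Lemma 2 completes the proof.

**Part 2.** Take $\omega=1/e$, and let $D=\operatorname{avg}_i\sum_v\ell_{vi}\in[0,1]$. Lemma 3 and concavity give $A\le u(D+\delta)+o(1)$.

Fix an item and a mode. Let $a$ be the sum of its heavy entries, and let $x$ be the sum of its light entries divided by $1-\delta$. A light entry $y$ satisfies $1-y\ge e^{-y/(1-\delta)}$. The gain rate of a through request is therefore at most

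$$1-\max\{1-a,0\}\,e^{-x}\ \le\ 1+\frac{x+2a-2}e.$$

For $a=0$, this inequality is the tangent bound at $x=1$. It is clear for $a\ge1$, and both sides are affine in $a$ on $[0,1]$.

Averaged over items and, with weights $\pi_j$, over modes, $x$ equals $D/(1-\delta)$ and $a$ is at most $1-D$. The average gain rate of the through requests is then at most $1-D/e+\delta$. So $B\le u(1-D/e+\delta)$, and concavity gives

$$\frac{\omega A+B}{1+\omega}\le u\Big(\frac{D/e+1-D/e}{1+1/e}+\delta\Big)+o(1)=u(\tau+\delta)+o(1).$$

Apply (A.2), let $n\to\infty$, and then let $\delta\to0$. □

## Appendix D. Proof of Theorem 3

Lemma 1 with $t=1$ gives $f_r(\bar Y)\ge(1-1/e)\,\mathbb E_\mu f_r$. This is the known lower bound.

For the upper bound, take $n=km^2$ unit caches and $n$ items. Join the caches to each other by edges of cost 0, and to one server by edges of cost 1. For each item $i$ and each set $S$ of $n-km$ caches, create a request of rate 1 whose path visits exactly the caches in $S$ and then the server. There are at most $n2^n\le4^n$ requests. A random cyclic shift gives each of them $1-1/m$.

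Consider a $k$-mode strategy. By the capacities, some item $i$ has loads $s_j=\sum_vy^j_{vi}$ with $\sum_j\pi_js_j\le1$. Choose $S$ to avoid, for every mode $j$, the $m$ caches with the largest entries $y^j_{vi}$. Then $y^j_{vi}\le s_j/m$ on $S$. Since $0\le e^{-y}-(1-y)\le y^2$,

$$h_{i,S}(Y^j)\le1-e^{-s_j}+\min\{1,s_j^2/m\}\le1-e^{-s_j}+s_j/\sqrt m.$$

By concavity, this request has expected gain rate at most $1-1/e+m^{-1/2}$. The bound now follows from $W_\alpha\le|\mathcal R|^{1/(\alpha-1)}W_\infty$. For the last assertions, first let $\alpha/k\to\infty$ and then let $m\to\infty$. □

## Appendix E. Proof of Theorem 4

The rounding analyses use $f$ only through (A.1), so it suffices to establish (A.1). For $\sigma\ge0$, let $I_\sigma(X)$ indicate that $f(X)>\sigma$, and let $z_\sigma=\mathbb E_\mu I_\sigma$. Then $f(X)=\int_0^\infty I_\sigma(X)\,d\sigma$. This integral is a finite sum, because $f$ takes finitely many values.

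Fix $X$ and $t$, and form a list of blocks. It contains $X$ with sampling rate $1-t$, and every $X'\in\mathrm{supp}\,\mu$ with sampling rate $1-e^{-t\mu(X')}$. Keep each element of each block independently at the rate of that block, and take the union. Elements appear in the union independently. An element with coordinates $x$ in $X$ and $\bar y$ in $\bar Y$ appears with probability

$$1-t^xe^{-t\bar y}\le(1-t)x+t\bar y.$$

By monotonicity, $f((1-t)X+t\bar Y)$ is at least the expected value of the union.

We use Lemma 2.2 of Feige, Mirrokni and Vondrák [13]: if φ is submodular and $T(p)$ keeps each element of $T$ independently with probability $p$, then

$$\mathbb E\,\varphi(T(p))\ge(1-p)\varphi(\emptyset)+p\,\varphi(T).$$

Apply this to one block at a time, conditioning on the others. The expected value of the union does not increase when each block is instead kept whole, independently, with probability equal to its rate.

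The value of this new union exceeds σ whenever some kept block has value above σ. That event has probability $1-t^{I_\sigma(X)}e^{-tz_\sigma}$. Integrating over σ gives (A.1). □
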